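# When Seeds Set Their Own Fees: Tight Revenue Guarantees in Incentivized Social Advertising

Claude

*Autonomous unpublished manuscript*

**Abstract.** In incentivized social advertising, one campaign budget pays both for the seeds who post an ad and for the engagements that follow. Only the second payment goes to the platform. Tang and Yuan therefore model its revenue as the expected minimum of the number of engagements and the budget left after the seeds are paid. They take the seeds' fees as given. We ask how much revenue survives when each seed chooses her own fee and the platform then responds optimally. We study equilibria in which rejected seeds ask only for their costs, and we show that these always exist. When no single seed is significant, we determine the exact worst-case fraction of the optimal revenue that the platform keeps. It is $1/2$ when propagation is deterministic, $16/43$ when propagation is random and selection is non-adaptive, and $1/3$ when the platform pays retainers and then selects adaptively. The last bound is tight even for the platform's best equilibrium. The first two hold for arbitrary monotone submodular engagement functions.

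## 1. Introduction

A social advertising campaign begins with a few paid users, called *seeds*, who show an ad to their followers. Followers who engage with the ad pass it on, and the advertiser is charged for every engagement until the budget $B$ is exhausted. The seeds are paid from the same budget. If the price of an engagement is normalized to one, a seed set $S$ with total fee $p(S)$ brings the platform

$$\mathbb E\big[\min\{g(S,\Phi),\,B-p(S)\}\big], \tag{1}$$

where $g(S,\Phi)$ is the random number of engagements. Tang and Yuan (2021) introduced this objective and gave approximation algorithms for its deterministic, non-adaptive and adaptive versions.

In their model the fees are part of the input. Influencers, however, quote their own rates, and (1) gives them an unusual buyer. The platform pays them with the advertiser's money, so a higher fee costs it nothing unless the budget runs out. A lone influencer can ask for the whole budget. Competition is not an obvious remedy either. When a buyer with ordinary quasi-linear utility faces sellers with additive values, the sellers take the entire surplus, however numerous and small they are (Babaioff et al. 2014).

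We ask how much the platform earns when the seeds set the fees. Each candidate has a true cost and adds a markup to it. The platform sees the markups and maximizes its revenue, with no power to commit to another rule. We call an outcome *competitive* if every rejected candidate has a zero markup. It is an *equilibrium* if, in addition, nobody can profit from raising her markup. Let $R$ be the resulting revenue, and let $\mathrm{OPT}$ be the optimal revenue of the same platform at true costs. Let $\lambda$ be the most revenue that a single candidate could generate if she worked for free.

**Our Results:** Equilibria always exist, and the following guarantees hold for every competitive outcome.

- A non-adaptive platform earns $R\ge\frac{16}{43}\mathrm{OPT}-\lambda$. If propagation is deterministic, it earns $R\ge\frac12(\mathrm{OPT}-\lambda)$. Both constants are approached by equilibria of instances with $\lambda/\mathrm{OPT}\to0$. These guarantees use only monotonicity and submodularity of $g$.
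- An adaptive platform, which pays the markups as retainers and then hires seeds one at a time, earns $R\ge(\frac13-o(1))\mathrm{OPT}$ as $\lambda/\mathrm{OPT}\to0$. There are instances in which *every* equilibrium matches this bound.
- A non-adaptive platform that uses a benefit-cost greedy algorithm in place of exact optimization still earns at least $0.244\,\mathrm{OPT}-2\lambda$ once the rejected candidates have dropped their markups.

The loss beyond $1/2$ comes from rare, very large cascades. The platform is paid for such a cascade only from the budget that remains. Markups therefore crowd out other seeds, and they also reduce the value of the seeds that are hired.

## 2. Related Work

*Influence Maximization and Social Advertising.* We use the independent cascade model of Kempe et al. (2003) and the adaptive framework of Golovin and Krause (2011). Aslay et al. (2017) initiated revenue maximization with paid seeds, and Han et al. (2021) improved their algorithms. Like Tang and Yuan (2021), these papers treat fees as fixed. Strategic seeds appear in budget-feasible mechanism design (Singer 2010, 2012). That literature covers large markets (Anari et al. 2014) and, recently, welfare and utility objectives (Cui et al. 2026, Eden et al. 2026). Its buyer commits to allocation and payment rules. To our knowledge, price competition for a buyer with objective (1) has not been studied.

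*Price Competition.* The closest work is the pricing game of Babaioff et al. (2014). Their buyer is quasi-linear, and with a submodular valuation and zero costs each seller earns her marginal contribution. Borodin et al. (2016) add a budget and show that equilibrium welfare can be arbitrarily poor. Neither paper bounds a buyer's payoff of the form (1). Our solution concept is the profit-target equilibrium of Bernheim and Whinston (1986), which Dixit et al. (1997) extended beyond quasi-linear utility. Related ideas appear in Ausubel and Milgrom (2002) and Karlin et al. (2005). Our existence theorem belongs to this tradition, and we prove the version that we need. Our contribution is the set of tight revenue bounds.

*Submodular Optimization.* Discarding part of a set to save a proportional part of its payments is a familiar step, for instance in multi-agent contracts (Dütting et al. 2023). Running a policy on privately sampled feedback is common in work on adaptivity gaps (Asadpour and Nazerzadeh 2016, Gupta et al. 2017). Lemma 3 adapts that idea by mixing real and sampled cascades.

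## 3. Preliminaries and Problem Statement

### 3.1. Engagement Propagation Model and Submodularity

The network is a directed graph on a set $\mathcal V$ of users. Each edge is *live* independently with a given probability, and $\Phi$ records which edges are live. Let $g(S,\Phi)$ be the number of users reachable from $S$ along live edges, including $S$ itself. For real $y$, define

$$L(S,y)=\mathbb E[\min\{g(S,\Phi),y\}].$$

For every realization $\phi$, the function $g(\cdot,\phi)$ is monotone and submodular (Kempe et al. 2003). Truncation and averaging preserve both properties. Thus, for $y\ge0$, the function $L(\cdot,y)$ is monotone, submodular and zero at $\emptyset$, and hence subadditive. For fixed $S$, the function $L(S,\cdot)$ is nondecreasing, concave and 1-Lipschitz.

### 3.2. Business Model

**Advertiser.** The advertiser provides a budget $B>0$ and pays one unit per engagement out of what the seeds leave.

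**Seeds.** User $v$ incurs a cost $c(v)\ge0$ if she is hired. The *candidates* are $\mathcal C=\{v:c(v)\le B\}$, which we assume is nonempty. Each candidate knows the instance and announces a markup $m(v)\ge0$. Her profit is $m(v)$ if the platform accepts her offer and zero otherwise. We write $c(S)$ and $m(S)$ for sums over $S$, and we put

$$\lambda=\max_{v\in\mathcal C}L(\{v\},B).$$

**Platform.** The platform accepts a set $W\subseteq\mathcal C$ of offers and earns $U(W,m(W))$. The function $U$ depends on the setting and is defined below. The benchmark is $\mathrm{OPT}=\max_W U(W,0)$.

In our examples, a *hub* is a user with probability-one edges to $B$ followers of her own. Users whose costs we do not specify, including hubs, cost more than $B$.

### 3.3. Non-adaptive Fee-Setting Game

The platform hires all of $W$ at the fees $p=c+m$. In agreement with (1),

$$U(W,\mu)=L(W,\,B-\mu-c(W)).$$

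### 3.4. Adaptive Fee-Setting Game

Here $W$ is a roster and the markups are retainers, paid in advance. The platform then hires members of the roster one at a time and reimburses $c(v)$ when it hires $v$. Contracts of this form arise in competition over supply options (Anderson et al. 2017). After each hire, the platform observes the status of every edge leaving an engaged user. If $S_\pi$ is the random set hired by a policy $\pi$, then

$$U(W,\mu)=\max_{\pi:\,S_\pi\subseteq W}\mathbb E\big[\min\{g(S_\pi,\Phi),\,B-\mu-c(S_\pi)\}\big].$$

A randomized policy is a mixture of deterministic ones, so it cannot do better. When $\mu\le B$, we may assume that an optimal policy never overspends, because stopping earlier gives nonnegative revenue.

### 3.5. Competitive Outcomes and Equilibria

In both games, $U(W,\cdot)$ is continuous and nonincreasing, $U(\emptyset,0)=0$, and $U(W,\mu)\le B-\mu$. A *best response* to $m$ is a set $W$ maximizing $U(W,m(W))$.

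**Definition 1.** An outcome $(m,W)$ is *competitive* if $W$ is a best response to $m$ and $m(v)=0$ for all $v\notin W$. It is an *equilibrium* if, moreover, every candidate is omitted by some best response. Its revenue is $R=U(W,m(W))$.

Every competitive outcome has $0\le R\le\mathrm{OPT}$ and $m(\mathcal C)\le B$. An equilibrium is a pure Nash equilibrium among the candidates if the platform chooses $W$ at $m$ and breaks ties against a deviator. Indeed, a candidate who raises her markup is rejected, and one who lowers it earns less.

**Theorem 1.** *In either game, for every competitive outcome there is an equilibrium with no larger revenue. Since $m=0$ gives a competitive outcome, equilibria exist.*

The proof is in Section 7.1. Two features of our guarantees cannot be removed. First, they must depend on $\lambda$, because a lone candidate of cost zero can ask for $B$. Second, rejected candidates must compete. Section 7.2 shows that if they may keep prohibitive markups, a Nash equilibrium can have $R/\mathrm{OPT}\to0$ even though $\lambda/\mathrm{OPT}\to0$.

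## 4. Non-Adaptive Fee-Setting Game

Fix a competitive outcome $(m,S)$. Put $P=p(S)$ and $b=B-P$, so that $R=L(S,b)$ and $b\ge0$. If $P=0$, then $m=0$ and $R=\mathrm{OPT}$, so we assume $P>0$. Because $S$ is a best response,

$$L(X,y)\le R\qquad\text{whenever }X\subseteq\mathcal C\text{ and }y\le B-p(X). \tag{2}$$

### 4.1. Warming Up: One Third After Removing One Seed

We first show that the hired seeds, with one exception, would not earn much more if their fees were returned to the budget. Write $z^+=\max\{z,0\}$.

**Lemma 1.** *There is $v\in S$ with $p(v)>0$ such that, for all $y\ge0$,*

$$L(S\setminus\{v\},y)\le\Big(1+\frac{(y-b)^+}{P}\Big)R.$$

*Proof:* For $u\in S$, let $d_u=R-L(S\setminus\{u\},b)\ge0$. Submodularity gives $\sum_{u\in S}d_u\le R$. Hence some $v$ with $p(v)>0$ satisfies $d_v/p(v)\le R/P$.

By (2), $L(S\setminus\{v\},y)\le R$ for all $y\le b+p(v)$. Thus $L(S\setminus\{v\},\cdot)$ grows by at most $d_v$ on $[b,b+p(v)]$. By concavity, its slope beyond this interval is at most $d_v/p(v)\le R/P$. $\Box$

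Fix this $v$. Let $O$ be an optimal set at true costs among the subsets of $\mathcal C\setminus\{v\}$, and define

$$b^*=B-c(O),\quad K=L(O,b^*),\quad T=O\setminus S,\quad \tau=L(T,b^*),\quad q=\frac{(b^*-b)^+}{P}.$$

We have $0\le b^*\le B$, so $q\in[0,1]$. Deleting $v$ from an unrestricted optimum loses at most $\lambda$, by subadditivity. Therefore

$$K\ge\mathrm{OPT}-\lambda. \tag{3}$$

**Theorem 2.** *The revenue satisfies $R\ge K/3\ge(\mathrm{OPT}-\lambda)/3$.*

*Proof:* The members of $T$ were rejected, so $p(T)=c(T)\le B-b^*$. By (2), $\tau\le R$. Since $O\subseteq T\cup(S\setminus\{v\})$, subadditivity and Lemma 1 give

$$K\le\tau+(1+q)R. \tag{4}$$

The right side is at most $3R$. $\Box$

### 4.2. Solving the General Game

The proof above considers two options for the platform: dropping one seed, and replacing all of $S$ by $T$. The exact constant comes from a third option, which is to hire $T$ together with part of $S$. We use a standard rounding fact.

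**Lemma 2.** *Let $H$ be a monotone submodular function on the subsets of $S$ whose marginal values are at most $\lambda$. For every $x\in[0,1]$, there is $X\subseteq S$ with $p(X)\le xP$ and*

$$H(X)\ge(1-x)H(\emptyset)+xH(S)-\lambda.$$

*Proof:* Order $S$ arbitrarily, and let $w_u\in[0,\lambda]$ be the marginal value of $u$ given its predecessors. Then $H(X)\ge H(\emptyset)+\sum_{u\in X}w_u$, with equality at $X=S$. Maximize $\sum_u w_uz_u$ over $z\in[0,1]^S$ subject to $\sum_u p(u)z_u\le xP$. The constant vector $z=x$ is feasible, and an optimal vertex has at most one fractional coordinate. Rounding that coordinate down loses at most $\lambda$. $\Box$

**Theorem 3.** *Every competitive outcome of the non-adaptive game has $R\ge\frac{16}{43}\mathrm{OPT}-\lambda$.*

*Proof:* We show that $K\le\frac{43}{16}R+\frac32\lambda$. With (3), this gives $R\ge\frac{16}{43}\mathrm{OPT}-\frac{40}{43}\lambda$. If $q=0$, then (4) already gives $K\le2R$. Assume therefore that $b^*-b=qP>0$.

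For $X\subseteq S$, define

$$H(X)=\tfrac13L(X,b)+\tfrac23L(X\cup T,b^*).$$

This function satisfies the assumptions of Lemma 2. We have $H(\emptyset)=\frac23\tau$. Since $O\subseteq S\cup T$, we also have $H(S)\ge\frac13R+\frac23K$.

Apply Lemma 2 with $x=q/3$. The resulting set $X$ satisfies

$$B-p(X\cup T)\ge b^*-\tfrac13(b^*-b)=\tfrac13b+\tfrac23b^*.$$

It follows that

$$R\ge L\big(X\cup T,\tfrac13b+\tfrac23b^*\big)\ge H(X)\ge\tfrac23(1-x)\tau+\tfrac x3(R+2K)-\lambda.$$

The first inequality is (2), the second uses concavity and monotonicity, and the third is Lemma 2. Substitute $\tau\ge K-(1+q)R$ from (4) and rearrange:

$$K\le\Big(\frac52+\frac q2-\frac{q^2}3\Big)R+\frac32\lambda=\Big(\frac{43}{16}-\frac13\Big(q-\frac34\Big)^2\Big)R+\frac32\lambda.\qquad\Box$$

The next theorem shows that no other option of the platform improves the constant.

**Theorem 4.** *For every $\epsilon>0$, some instance with $\lambda\le\epsilon\,\mathrm{OPT}$ has an equilibrium with $R\le(\frac{16}{43}+\epsilon)\mathrm{OPT}$.*

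*Proof:* Let $n\ge2$, $B=4n^3$ and $a=4n+4$. The network has one hub and two kinds of candidates.

- There are $n$ *steady* users of cost $0$. Each has probability-one edges to $a-1$ followers of her own, and an edge of probability $1/n^2$ to the hub.
- There are $n$ *speculative* users of cost $n^2$. Each has a single edge, of probability $5/(4n^2)$, to the hub.

Give each steady user the markup $4n^2-a$ and each speculative user the markup $0$. Hiring exactly the steady users leaves a budget of $na$ and earns $na$. We claim that this is a best response.

Suppose the platform hires $i=n-d$ steady users and $j\le n$ speculative users. The remaining budget is $ia+(4d-j)n^2$. If $j\ge4d$, this is at most $na$, and so is the revenue.

Now let $j<4d$. If the hub is not engaged, the revenue is at most $ia+j$. The hub is engaged with probability at most $(i+5j/4)/n^2$. Hence the expected revenue is at most

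$$\begin{aligned}
ia+j+\big(n-d+\tfrac54j\big)(4d-j)&=ia+j+4nd-j(n-j)-\big(2d-\tfrac32j\big)^2\\
&\le ia+4d+4nd=na.
\end{aligned}$$

The outcome is therefore competitive. By Theorem 1, some equilibrium has $R\le na=(4+o(1))n^2$.

At true costs, hiring all $2n$ candidates leaves $3n^3$ and engages the hub with probability $(\frac94-o(1))/n$. Thus

$$\mathrm{OPT}\ge(1-o(1))\,na+\big(\tfrac{27}4-o(1)\big)n^2=\big(\tfrac{43}4-o(1)\big)n^2.$$

Finally, $\lambda\le a+5n$. Take $n$ large. $\Box$

### 4.3. Enhanced Results for Deterministic Realization

**Theorem 5.** *If every edge has probability $0$ or $1$, then every competitive outcome has $R\ge\frac12(\mathrm{OPT}-\lambda)$. For every $n$, some such instance has $\lambda=1$, $\mathrm{OPT}\ge2n-1$, and an equilibrium with $R\le n$.*

*Proof:* Write $g(X)$ for the number of engagements, and keep the notation of Section 4.1. By (2),

$$\min\{g(S\setminus\{v\}),\,b+p(v)\}\le R\le b.$$

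Since $p(v)>0$, we get $g(S\setminus\{v\})\le R$. Hence $K\le\tau+R\le2R$, and (3) proves the guarantee.

For tightness, take $B=n^2+n$ and $2n$ isolated users, half of cost $0$ and half of cost $n$. Give the first half the markup $n$. Every fee is now $n$, so hiring $k$ users earns $\min\{k,\,n^2+n-kn\}\le n$. Hiring the first half earns exactly $n$. This outcome is competitive, and Theorem 1 applies. At true costs, hiring the first half and $n-1$ other users earns $2n-1$. $\Box$

### 4.4. A Platform That Selects Greedily

Computing a best response is NP-hard. We next show that a constant guarantee remains if the platform uses the benefit-cost greedy rule of Khuller et al. (1999). As in Tang and Yuan (2021), we assume that $L$ can be evaluated.

**Algorithm 1.**

1. For each integer $y$ with $0\le y\le\min\{B,|\mathcal V|\}$, build a set $S_y$ as follows. Start with all candidates of fee zero. While candidates remain, find one with the largest marginal value of $L(\cdot,y)$ per unit of fee. Add her if the total fee stays at most $B-y$, and otherwise stop.
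2. Return the set $S_y$ with the largest revenue.

**Theorem 6.** *If every candidate rejected by Algorithm 1 has markup zero, then its revenue satisfies $R\ge\tanh(1/4)\,\mathrm{OPT}-2\lambda$.*

*Proof:* Let $S$ be the output and let $S^*$ be optimal at true costs. Put $Z=S\cup S^*$ and $\bar y=B-\frac12(p(S)+c(S^*))$. Then $p(Z)\le2(B-\bar y)$. Concavity gives $L(Z,\bar y)\ge\frac12(R+\mathrm{OPT})$. Replacing $\bar y$ by $y=\min\{\lfloor\bar y\rfloor,|\mathcal V|\}$ lowers $L(Z,\cdot)$ by at most $\min\{1,B\}\le\lambda$.

Let $\gamma=1-e^{-1/2}$. We claim that $L(S_y,y)\ge\gamma L(Z,y)-\lambda$. This is clear if $p(Z)=0$ or $S_y=\mathcal C$. Otherwise, consider the gap $(L(Z,y)-L(X,y))^+$, where $X$ is the current greedy set. By submodularity, adding the greedy choice $u$ multiplies the gap by at most $e^{-p(u)/p(Z)}$. Including the final, unaffordable choice, the fees exceed $B-y\ge p(Z)/2$. Omitting that choice loses at most $\lambda$, which proves the claim.

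Consequently,

$$R\ge L(S_y,y)\ge\gamma\Big(\frac{R+\mathrm{OPT}}2-\lambda\Big)-\lambda.$$

Rearrange, using $\gamma/(2-\gamma)=\tanh(1/4)$ and $2(1+\gamma)/(2-\gamma)<2$. $\Box$

Simple undercutting leads to the hypothesis of Theorem 6. Suppose markups are multiples of a currency unit. While some rejected candidate has a positive markup, let her lower it and rerun the algorithm. This process terminates from every starting point. We do not claim that its endpoint is a Nash equilibrium.

## 5. Adaptive Fee-Setting Game

In the adaptive game, the budget left at the end is random and depends on the observed cascades. There are no fixed levels $b$ and $b^*$ to compare. We instead construct one randomized alternative for the platform.

**Design of the alternative.** Run the platform's current policy and then the optimal policy. Including all retainers, the two together spend at most $2B$. Now sign a random half of the candidates, and carry out only the hires that involve them. This roughly halves the spending, so the campaign fits within $B$. The budget left is then about the average of what the two policies leave.

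The difficulty is that the policies need feedback from seeds who were never hired. The following lemma supplies it.

**Lemma 3.** *Let $\sigma$ be a deterministic policy. In a run of $\sigma$, let $e_1,e_2,\ldots$ be the hired seeds, and let $\Delta_i$ be the number of users first engaged at step $i$. For every $X\subseteq\mathcal C$, there is a randomized policy $\sigma_X$ that*

1. *generates a virtual run of $\sigma$ with the same distribution as a real run;*
2. *hires exactly the seeds of that run that belong to $X$; and*
3. *engages at least $\sum_{i:e_i\in X}\Delta_i$ users, with the $\Delta_i$ taken from the virtual run.*

**Performance Analysis.** The alternative earns roughly half the average of $R$ and $\mathrm{OPT}$. It cannot beat a best response, so $R\ge(R+\mathrm{OPT})/4$ up to error terms. The next theorem makes this precise. It does not require costs or retainers to be small relative to $B$.

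**Theorem 7.** *If $\mathrm{OPT}>0$, every competitive outcome of the adaptive game has*

$$R\ge\Big(\frac13-4\Big(\frac{\lambda}{\mathrm{OPT}}\Big)^{1/4}\Big)\mathrm{OPT}.$$

No rule for choosing among equilibria improves the constant.

**Theorem 8.** *For every $\epsilon>0$, there is an instance of the adaptive game with $\lambda\le\epsilon\,\mathrm{OPT}$ in which every equilibrium has $R\le(\frac13+\epsilon)\mathrm{OPT}$.*

The three proofs are in Sections 7.3–7.5.

## 6. Conclusion

When seeds are individually small and compete on price, a platform that only reacts to their offers keeps a constant share of its optimal revenue. The exact shares are $1/2$, $16/43$ and $1/3$ in the three settings of Tang and Yuan (2021). We leave open the guarantee for the best equilibrium of the non-adaptive game. We also leave open the adaptive game in which a markup is paid only when the seed is hired.

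## 7. Appendix

### 7.1. Proof of Theorem 1

*Proof:* Let $(m^0,W^0)$ be competitive with revenue $R^0$. For $\eta>0$, consider the game with payoff

$$U_\eta(W,\mu)=U(W,\mu)+\eta\,(m^0(W)-\mu),$$

which is strictly decreasing in $\mu$. In this game, $(m^0,W^0)$ is still competitive and has value $R^0$. Every competitive outcome $(m,W)$ satisfies

$$0\le U_\eta(W,m(W))\le(1+\eta)(B-m(W)),$$

so $m(\mathcal C)\le B$. The competitive outcomes thus form a nonempty compact set. Choose one, $(m,W)$, with the smallest value $R_\eta\le R^0$.

We claim that it is an equilibrium for $U_\eta$. Suppose instead that every best response contains some candidate $v$. Define

$$m'=(1-\epsilon)m+\big(\epsilon\,m(\mathcal C)+\delta\big)\mathbf 1_v .$$

Every set $W'$ containing $v$ has $m'(W')=m(W')+\epsilon\,m(\mathcal C\setminus W')+\delta$. Let $\mathcal F$ be the family of best responses $W'$ to $m$ with $m(\mathcal C\setminus W')=0$. It contains $W$.

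First take $\delta=0$ and a small $\epsilon>0$. Under $m'$, the sets in $\mathcal F$ keep the value $R_\eta$. The other best responses to $m$ become more expensive and fall below $R_\eta$. All remaining sets stay below $R_\eta$ by continuity.

For a sufficiently small $\delta>0$, every best response to $m'$ therefore lies in $\mathcal F$. Such a set contains the support of $m'$, and its value is less than $R_\eta$. This contradicts minimality and proves the claim.

Let $\eta\to0$. Pass to a subsequence on which the markups converge and the accepted set is constant. Arrange also that, for each candidate, one fixed best response omits her throughout. By continuity, the limit is an equilibrium for $U$ with revenue at most $R^0$. $\Box$

### 7.2. Why Rejected Candidates Must Compete

Consider the non-adaptive game with $B=n^2$ and $n\ge6$. There are $n$ isolated users of cost $0$, each asking for $\mu=(n^2-n+1)/n<n$. There are also $n$ speculative users of cost $3n$. Each has an edge of probability $n^{-3/2}$ to a common hub, and each asks for more than $B$.

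Hiring all the isolated users earns $n-1$, and so does hiring any $n-1$ of them. None of them can therefore gain by raising her fee.

Suppose one speculative user lowers her markup and is hired with $i$ isolated users. Put $d=n-3-i$. The remaining budget is less than $n-1+d\mu$. If $d\le0$, the revenue is below $n-1$. If $d\ge1$, it is at most

$$i+1+n^{-3/2}(d+1)n=n-1-(d+1)\big(1-n^{-1/2}\big)<n-1.$$

She is thus rejected, and the original offers form a Nash equilibrium with revenue $n-1$. However, $\lambda\le1+\sqrt n$, and hiring $\lfloor n/6\rfloor$ speculative users at cost shows that $\mathrm{OPT}=\Omega(n^{3/2})$.

### 7.3. Proof of Lemma 3

*Proof:* The policy $\sigma_X$ privately draws an independent copy $\Phi'$ of $\Phi$. It maintains a set $A$ of virtually engaged users, initially empty.

When $\sigma$ selects $e_i$, the policy hires her if $e_i\in X$. If $e_i\notin A$, it then adds $e_i$ to $A$ and explores a virtual cascade. Whenever a user joins $A$ during this step, her outgoing edges are read from $\Phi$ if $e_i\in X$, and from $\Phi'$ otherwise. Users outside $A$ who are reached by these live edges join $A$ in turn. Only the labels read in this way are shown to $\sigma$.

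If $e_i\in X$, every user who joins $A$ at step $i$ is reachable from $e_i$ along edges that are live in $\Phi$. She is really engaged, and the platform observes her outgoing edges. Hence the policy is implementable. Each user joins $A$ at most once, which gives the third assertion.

Each user's outgoing edges are read at most once. The choice of the user, and the choice between $\Phi$ and $\Phi'$, depend only on $X$ and on earlier reads. Each read therefore has the correct distribution given all earlier reads. The virtual run is thus distributed as a real run. $\Box$

### 7.4. Proof of Theorem 7

*Proof:* Let $(m,W)$ be competitive, and put $M=m(W)=m(\mathcal C)$. Let $\pi$ attain $U(W,M)=R$ and let $\pi^*$ attain $\mathrm{OPT}$. Choose both to be deterministic and never to overspend. Their random revenues $r$ and $r^*$ are nonnegative and have means $R$ and $\mathrm{OPT}$.

Let $\sigma$ run $\pi$ and then run $\pi^*$ from its beginning on the same realization. If $\pi^*$ selects a seed already hired, $\sigma$ reuses the known feedback. Let $Z=\{e_1,e_2,\ldots\}$ be the set that $\sigma$ hires, and put $h=(r+r^*)/2$. Since $r\le B-M-c(S_\pi)$ and $r^*\le B-c(S_{\pi^*})$, every run satisfies

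$$0\le h\le\min\Big\{B,\sum_i\Delta_i\Big\},\qquad M+c(Z)\le2(B-h). \tag{5}$$

*Removing expensive seeds.* Fix $\epsilon\in(0,1/6)$. Call $v$ *expensive* if $c(v)+m(v)>8\epsilon^3B$, and *cheap* otherwise. By (5), $Z$ contains at most $1/(4\epsilon^3)$ expensive seeds.

Given the history before step $i$, the variable $\Delta_i$ is distributed as the size of a cascade from $e_i$ in the network with the engaged users deleted. It is zero if $e_i$ is already engaged. Hence the conditional mean of $\min\{\Delta_i,B\}$ is at most $\lambda$. Define

$$D=\sum_{i:\,e_i\text{ cheap}}\Delta_i,\qquad h'=\min\{h,D\}.$$

By (5), $h'\ge h-\sum_{i:\,e_i\text{ expensive}}\min\{\Delta_i,B\}$. Taking expectations,

$$\mathbb E[h']\ge\frac{R+\mathrm{OPT}}2-\frac{\lambda}{4\epsilon^3}. \tag{6}$$

*Sampling a roster.* Put each cheap candidate in $X$ independently with probability $\theta=\frac12-\epsilon$, and run $\sigma_X$. From now on, $Z,h,h'$ and $D$ refer to the virtual run. By Lemma 3, its distribution is the same for every $X$, so it is independent of $X$.

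Condition on the virtual run. The total spending $Y=m(X)+c(X\cap Z)$ is then a weighted sum of independent Bernoulli variables. Each weight is at most $8\epsilon^3B$, and the weights sum to at most $2(B-h)$. Thus $Y$ has mean at most $2\theta(B-h)$ and variance at most $4\epsilon^3B^2$. By Chebyshev's inequality, the event

$$\mathcal G=\{Y\le2\theta(B-h)+2\epsilon B\}=\{B-Y\ge2\theta h\}$$

has conditional probability at least $1-\epsilon$.

*Bounding the revenue.* Consider the following strategy for the platform. If $m(X)>B$, sign nobody. Otherwise, sign $X$ and follow $\sigma_X$, stopping before any unaffordable hire. The revenue is always nonnegative. On $\mathcal G$ we have $Y\le B$, so the strategy follows $\sigma_X$ to the end.

Let $D_X=\sum_{i:e_i\in X}\Delta_i$, and suppose $D>0$. By Lemma 3, the revenue on $\mathcal G$ is at least

$$\min\{D_X,\,2\theta h\}\ge2\theta h'\,\frac{D_X}{D}.$$

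The ratio $D_X/D$ lies in $[0,1]$ and has conditional mean $\theta$. The conditional expected revenue is therefore at least

$$2\theta(\theta-\epsilon)h'\ge\big(\tfrac12-3\epsilon\big)h'.$$

This bound also holds when $D=0$, since then $h'=0$.

For every fixed $X$, the strategy earns at most $R$ in expectation, because $W$ is a best response. Hence $R\ge(\frac12-3\epsilon)\mathbb E[h']$. Using (6) and $R\le\mathrm{OPT}$, we obtain

$$R\ge\Big(\frac13-4\epsilon\Big)\mathrm{OPT}-\frac{\lambda}{6\epsilon^3}.$$

Let $\delta=(\lambda/\mathrm{OPT})^{1/4}$. If $\delta\ge1/3$, the theorem follows from $R\ge0$. Otherwise, taking $\epsilon=\delta/2$ gives $R\ge(\frac13-\frac{10}3\delta)\mathrm{OPT}$. $\Box$

### 7.5. Proof of Theorem 8

*Proof:* Fix an integer $n\ge1/\epsilon$ and let $k\to\infty$. Set $B=k^4$. The network has one hub and the following candidates.

- There are $n$ steady users of cost $0$. Each has probability-one edges to $k^2-1$ followers of her own, and an edge of probability $k^{-2}$ to the hub.
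- There are $2k$ speculative users of cost $k^3$. Each has a single edge, of probability $2nk^{-3}$, to the hub.

*The value of a roster.* Consider a roster with $xn$ steady users whose retainers leave a budget of $uB$, where $x,u\in[0,1]$. We claim that its value is at most

$$nk^2\big(\Psi(x,u)+o(1)\big),\qquad\text{where }\Psi(x,u)=x+xu+u^2. \tag{7}$$

We also claim that (7) is attained if the roster has at least $k$ speculative users and $u\ge1/k$. The error terms are uniform in $x$ and $u$.

An optimal policy hires at most $uk$ speculative users. We split its revenue into three cases.

- If the hub is never engaged, the revenue is at most $xnk^2+k$.
- The hub is first engaged by a steady user with probability at most $xnk^{-2}$. The revenue is then at most $uk^4$.
- The hub is first engaged by the $j$th speculative hire with probability at most $2nk^{-3}$. The revenue is then at most $(uk-j)k^3$.

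Since $\sum_{1\le j\le uk}(uk-j)=u^2k^2/2+O(k)$, these bounds sum to (7).

To attain (7), hire the steady users first. Then hire speculative users one at a time, until the hub is engaged or $\lfloor uk\rfloor-1$ of them have been hired. For large $k$, at least $k^3\ge nk^2$ of the budget remains. The hub is engaged with total probability $O(k^{-2})$. Hence this policy collects each of the three contributions up to an error of $o(k^2)$.

In particular, $\mathrm{OPT}=(3+o(1))nk^2$. For large $k$, we have $\lambda\le2k^2\le\epsilon\,\mathrm{OPT}$. It remains to show that every equilibrium has $R\le(1+o(1))nk^2$. Suppose instead that, along some sequence of equilibria, $R/(nk^2)\to\ell>1$.

*Speculative retainers.* In these equilibria, at least $k$ speculative users ask for no retainer. Otherwise, at least $k+1$ have positive retainers and so belong to the roster. These users are interchangeable, and at most $k$ can be hired. The platform could thus drop one of them and run the same policy, after relabeling, with more money. As $R>0$, the policy hires someone and engages the hub with positive probability. The extra money would strictly increase its revenue, a contradiction.

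The platform can therefore add $k$ speculative users to any roster without paying a retainer.

*Steady retainers.* Pass to a subsequence on which $m(v)/B$ converges to some $\mu(v)$ for every steady user $v$. These limits sum to at most $1$. For a set $J$ of steady users, write

$$\Psi(J)=\Psi\big(|J|/n,\,1-\mu(J)\big).$$

Since (7) is attainable and the platform plays a best response,

$$\Psi(J)\le\ell\qquad\text{whenever }\mu(J)<1. \tag{8}$$

Let $w$ minimize $\mu$, and put $s=n\mu(w)\le1$. In each equilibrium, some best response omits $w$. Pass to a further subsequence on which its set $I$ of steady users is constant. The upper bound (7) gives $\Psi(I)\ge\ell$.

Every $v\in I$ has $\mu(v)=\mu(w)$. Otherwise, replacing $v$ by $w$ would give a set $J$ with $\mu(J)<1$ and $\Psi(J)>\Psi(I)\ge\ell$, contrary to (8). With $x=|I|/n$, it follows that

$$\Psi(I)=\Psi(x,1-sx)=1+(1-s)\,x\,(2-sx).$$

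Since $\Psi(I)>1$, we have $s<1$. The last expression is then strictly increasing in $x$ on $[0,1]$. Thus $J=I\cup\{w\}$ satisfies $\mu(J)\le s<1$ and $\Psi(J)>\Psi(I)\ge\ell$. This contradicts (8). $\Box$
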